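# Exact Threshold for Learning with Weight Noise and Gradient Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*— Su and Sum studied gradient descent under the joint action of additive weight noise, multiplicative weight noise and biased gradient noise. This paper finds the exact point at which such a system becomes a universal learner. We consider on-line learning with a constant, polynomially small step size $\mu$ and gradients of norm at most $K$. The three noises are Gaussian with arbitrary fixed variances $S_A>0$, $S_M\ge0$ and $S_L>0$, and the weight noise persists at test time. Let $R=\mu K^2/(2\ln 2\,\sqrt{S_*S_L})$, where $S_*=S_A$ if $S_M\le 1/2$ and $S_*=8S_MS_A/(1+2S_M)^2$ otherwise. If $R\le(1-\varepsilon)k$, no model whose size and training time are polynomial in $k$ can learn the parities of $k$ bits. If $R$ exceeds $(1+\varepsilon)k$ by a logarithmic term and there is no forgetting, every efficient algorithm that uses a fixed $k$-bit summary of each example can be emulated. The emulation is back-propagation on a purpose-built network of ReLU and linear units in which every weight is noisy. Thus multiplicative noise leaves the threshold unchanged up to variance $1/2$, and lowers it beyond that.**

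***Keywords*— additive noise, multiplicative noise, Langevin noise, fault tolerance, parity learning, sharp threshold**

## 1. INTRODUCTION

Whether reliable behaviour can be obtained from unreliable neurons has been asked since von Neumann [12]. For networks that only compute, the answer takes the form of threshold theorems [12, 4]. For networks that learn, researchers have examined how weight noise [5, 9] and Langevin noise [17] affect training and generalization. Later work concentrated on the objective function that a noisy algorithm minimizes and on its convergence [13, 10, 11]. Su and Sum [6] combined additive weight noise, multiplicative weight noise and biased Langevin noise in one model. Results of this kind describe the drift of the weights. They leave open which problems a noisy network is able to learn.

More recently, this question has been studied for networks whose weights are read exactly. Abbe and Sandon [7] proved that stochastic gradient descent on a suitably initialized network emulates every efficient learning algorithm, even with inverse-polynomial errors in the updates. They also proved that it fails on parities when larger noise is added to the initialization and the gradients. Abbe, Kamath, Malach, Sandon and Srebro [8] obtained universal and non-universal regimes in terms of batch size and gradient precision. In both works a gap separates the two regimes, and the constructions rely on nearly exact weights.

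In this paper, we locate the transition exactly, including the constant, for the model of [6] with a small constant step size and persistent weight noise. For $d$ input bits it occurs at

$$\mu K^2=(2\ln 2)\,d\,\sqrt{S_*S_L}.$$

Below this value, no model of polynomial size learns parities in polynomial time, and no smoothness assumption is needed for this. Above it, and without forgetting, back-propagation on a purpose-built network emulates any given efficient learner, once $1/\mu$ is a large enough polynomial. This holds however large the three fixed noise variances are.

The model is described in Section 2. Section 3 identifies the threshold and proves the two matching theorems. Section 4 concludes.

## 2. MODEL

The examples $z_t=(\mathbf u_t,y_t)\in\{0,1\}^d\times\{-1,1\}$ are drawn independently from an unknown distribution $\mathcal D$. A model with weight vector $\mathbf x\in \mathbb R^n$ has output $f(\mathbf x,\mathbf u)$ and loss $F(\mathbf x,z)=\frac12(f(\mathbf x,\mathbf u)-y)^2$. Let $\mathbf g(\mathbf x,z)$ be $\nabla_{\mathbf x}F$, clipped to norm $K$ whenever it is longer. The bound $K$ plays the role of the Lipschitz constant in [6]. The learning algorithm is

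$$\tilde{\mathbf x}(t)=\mathbf x(t)+\mathbf b_A(t)+\mathbf b_M(t)\otimes\mathbf x(t),\tag{1}$$

$$\mathbf x(t+1)=\mathbf x(t)-\mu\big(\mathbf g(\tilde{\mathbf x}(t),z_t)+\lambda\tilde{\mathbf x}(t)+\alpha\mathbf e+\mathbf b_L(t)\big).\tag{2}$$

Here $\otimes$ is the elementwise product, $\mathbf e=(1,\dots,1)^T$, $\lambda$ is the forgetting factor and $\alpha$ is the bias. The entries of $\mathbf b_A(t)$, $\mathbf b_M(t)$ and $\mathbf b_L(t)$ are independent centred Gaussians with variances $S_A$, $S_M$ and $S_L$. We call $\tilde{\mathbf x}(t)$ the *reading* of the weights. After $T$ steps the error is

$$\mathrm{err}(\mathcal D)=P\big(\operatorname{sign}f(\tilde{\mathbf x}(T),\mathbf u_T)\ne y_T\big).$$

The following conventions hold throughout.

- $S_A>0$, $S_M\ge0$, $S_L>0$ and $\varepsilon\in(0,1)$ are fixed. Constants $c,C$ may depend on them, and in Section 3.3 also on $\alpha$.
- The model and $\mathbf x(0)$ may depend on the parameters of (1) and (2), but not on $\mathcal D$.
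- A *network* is an acyclic graph of ReLU and linear units whose inputs are $\mathbf u$ and the constant 1. Its output $f$ is a fixed scale $\gamma>0$ times the value of one linear unit. Every edge carries a weight that obeys (1) and (2).

## 3. EFFECT OF NOISE

### 3.1. Bits per Example

A weight $x$ has a Gaussian reading with mean $x$ and variance $V=S_A+S_Mx^2$. Write $p(\tilde x|x)$ for its density. The score and the Fisher information are

$$\sigma(x,\tilde x)=\frac{\partial \ln p}{\partial x}=\frac{\tilde x-x}{V}+\frac{S_Mx\,((\tilde x-x)^2-V)}{V^2},\tag{3}$$

$$I(x)=E[\sigma^2]=\frac{1+2S_M}{V}-\frac{2S_MS_A}{V^2}.$$

Maximizing over $V\ge S_A$ gives $\max_xI(x)=I(x_*)=1/S_*$ for some $x_*$, where

$$S_*=\begin{cases}S_A,&S_M\le1/2,\\[2pt] 8S_MS_A/(1+2S_M)^2,&S_M>1/2.\end{cases}\tag{4}$$

We define

$$B=\frac1\mu\sqrt{\frac{S_*}{S_L}},\qquad \beta=\frac{\mu K^2}{\sqrt{S_*S_L}},\qquad R=\frac{\beta}{2\ln2},$$

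so that

$$K^2=\beta BS_L,\qquad \mu^2K^2=\beta S_*/B.\tag{5}$$

These quantities have a simple interpretation. One example moves the weights by at most $\mu K$. After $j$ readings, the weight noise leaves a variance of about $S_*/j$, while the gradient noise has added a variance $j\mu^2S_L$. The two balance at $j=B$, where the signal-to-noise ratio is of order $\beta$. A wideband Gaussian channel with ratio $\beta$ carries $R$ bits [16]. We now prove that $R$ is the exact threshold.

### 3.2. Below the Threshold

For $A\subseteq\{1,\dots,k\}$, let $\chi_A(z)=y\,(-1)^{\sum_{i\in A}u_i}$. Let $U$ be the uniform distribution on examples. The parity distribution $\mathcal D_A$ has density $1+\chi_A$ with respect to $U$.

Counting information does not suffice here, since $A$ itself consists of only $k$ bits. Moreover, later examples depend on $A$ and move the weights, which changes the variance of the readings. So the channel through which an example is observed depends on the target. Lemma 1 confines this dependence to a polynomial factor of low degree.

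Its proof spreads one update over the later noise terms, as in [18]. For additive noise, this amounts to viewing weight noise as anticorrelated gradient noise [3]. The likelihood is then expanded in the manner of local asymptotic normality [14].

We use two standard facts, with $\|X\|_\nu=(E|X|^\nu)^{1/\nu}$ and $\nu\ge2$.

- *Skorokhod embedding* [15, Theorem A.1]. A centred variable $X$ of finite variance has the law of a Brownian motion at a randomized stopping time $\tau$ with $E\tau=EX^2$ and $\|\tau\|_\nu\le C\nu\|X\|_{2\nu}^2$.
- *Burkholder's inequality* [15, Theorem 2.10]. Martingale differences satisfy $\|\sum_jX_j\|_\nu\le C\nu(\sum_j\|X_j\|_\nu^2)^{1/2}$.

Fix $t<T$, the values $\mathbf x(t)$ and $\tilde{\mathbf x}(t)$, and a distribution for the later examples. Let $E_{\mathbf h}$ denote expectation when the gradient $\mathbf g$ of step $t$ is replaced by a given vector $\mathbf h$. Put

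$$J=\frac{\beta+1}{K^2},\qquad \Phi(\mathbf w,\mathbf h)=\exp\Big(\mathbf h\cdot\mathbf w-\frac J2\|\mathbf h\|^2\Big).$$

**Lemma 1** *Let $k$ be large, $\mu\le k^{-11}$, $\beta\le2k$ and $n\le2^k$. Let $\psi$ be measurable with $|\psi|\le1$, and let $D\ge0$ be an integer. There exist a vector $\mathbf w\sim N(\mathbf 0,J\mathbf I)$ and a random polynomial $\pi$ of degree at most $D$, on a common probability space, such that for all $\|\mathbf h\|\le K$ we have $|\pi(\mathbf h)|\le6$ and*

$$\big|E_{\mathbf h}\psi(\tilde{\mathbf x}(T))-E[\pi(\mathbf h)\Phi(\mathbf w,\mathbf h)]\big|\le e^{-k}+3\cdot2^{-D}.$$

**Proof:** *Step 1: the likelihood.* Let $\rho=1-1/B$ and set

$$\mathbf o_j=\mathbf b_L(t+j)+(1-\rho)\rho^j\mathbf h\quad(j\ge0),\qquad \mathbf x'_j=\mathbf x(t+j)+\mu\rho^j\mathbf h\quad(j\ge1).$$

By (2), $\mathbf x'_1=\mathbf x(t)-\mu(\lambda\tilde{\mathbf x}(t)+\alpha\mathbf e+\mathbf o_0)$, and

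$$\mathbf x'_{j+1}=\mathbf x'_j-\mu\big(\mathbf g(\tilde{\mathbf x}(t+j),z_{t+j})+\lambda\tilde{\mathbf x}(t+j)+\alpha\mathbf e+\mathbf o_j\big).$$

Let the *record* consist of the $\mathbf o_j$, the later examples and the later readings, up to time $T$. Then $\mathbf x'_j$ is a function of the earlier part of the record, and this function does not involve $\mathbf h$. The reading $\tilde x_i(t+j)$ has conditional density $p(\cdot\,|x'_{ji}-\mu\rho^jh_i)$. Hence the likelihood ratio $\Lambda(\mathbf h)$ of the record, relative to $\mathbf h=\mathbf 0$, satisfies

$$\ln\Lambda(\mathbf h)=\sum_i\Big(h_iO_i-\frac{J_L}2h_i^2+\sum_{j\ge1}\ell_{ji}(-\mu\rho^jh_i)\Big),\tag{6}$$

where

$$O_i=\sum_{j\ge0}\frac{(1-\rho)\rho^jo_{ji}}{S_L},\qquad J_L=\sum_{j\ge0}\frac{(1-\rho)^2\rho^{2j}}{S_L},$$

$$\ell_{ji}(\theta)=\ln\frac{p(\tilde x_i(t+j)\,|\,x'_{ji}+\theta)}{p(\tilde x_i(t+j)\,|\,x'_{ji})}.$$

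Since $I\le1/S_*$, summing the geometric series and using (5) gives

$$J_L+\sum_{j\ge1}\mu^2\rho^{2j}I(x'_{ji})\le\frac{1+\rho^2}{(2B-1)S_L}\le\frac1{BS_L}=\frac\beta{K^2}.\tag{7}$$

From now on, probabilities refer to $\mathbf h=\mathbf 0$. The standardized reading $\xi_{ji}=(\tilde x_i(t+j)-x'_{ji})/\sqrt{V(x'_{ji})}$ is then conditionally $N(0,1)$.

There is a constant $\theta_0>0$ such that $|V(x+\theta)/V(x)-1|\le1/2$ for all real $x$ and complex $|\theta|\le\theta_0$. On this disc, $\ell_{ji}$ is holomorphic and bounded by $C(1+\xi_{ji}^2)$. For $|\theta|\le\theta_0/2$, Cauchy's estimates give

$$\ell_{ji}(\theta)=\sigma_{ji}\theta-\tfrac12\iota_{ji}\theta^2+Q_{ji}(\theta),$$

$$|\sigma_{ji}|,\ |\iota_{ji}|\le C(1+\xi_{ji}^2),\qquad |Q_{ji}(\theta)|\le C(1+\xi_{ji}^2)|\theta|^3 .$$

Here $\sigma_{ji}$ is the score and $\iota_{ji}$ is the observed information. Conditionally on the past, $\sigma_{ji}$ has mean zero, while $\sigma_{ji}^2$ and $\iota_{ji}$ both have mean $I(x'_{ji})$. By (5), $2\mu K$ is arbitrarily small for large $k$.

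For small real $\theta$, conditionally, $Ee^{2\ell_{ji}(\theta)}=1+E(e^{\ell_{ji}(\theta)}-1)^2\le1+C\theta^2$. Therefore, for $\|\mathbf h\|\le K$,

$$E\Lambda(\mathbf h)^2\le\exp\big(K^2(J_L+C\mu^2B)\big)\le e^{C_1k}.\tag{8}$$

*Step 2: the embedding.* We generate the record together with paths $W_1,\dots,W_n$. First run each $W_i$ as an independent Brownian motion for time $J_L$. Draw the $\mathbf o_j$ conditionally on $O_i=W_i(J_L)$ for all $i$, and draw the examples.

At stage $j=1,2,\dots$ the vector $\mathbf x'_j$ is known. Append to each $W_i$ a fresh Brownian piece, stopped so that its increment has the conditional law of $-\mu\rho^j\sigma_{ji}$. Write its duration as $\mu^2\rho^{2j}\tau_{ji}$. Then draw the reading conditionally on $-\mu\rho^j\sigma_{ji}$ being equal to this increment. After the last stage, append a fresh infinite Brownian path to each $W_i$.

A stopped piece followed by a fresh Brownian path is again a Brownian motion. Applying this backwards through the pieces shows that $W_1,\dots,W_n$ are independent Brownian motions. Thus $\mathbf w=(W_i(J))_i$ has law $N(\mathbf 0,J\mathbf I)$.

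With $\tau_i=J_L+\sum_j\mu^2\rho^{2j}\tau_{ji}$, equation (6) becomes

$$\ln\Lambda(\mathbf h)=\sum_i\Big(h_iW_i(\tau_i)-\frac{\tau_i}2h_i^2\Big)+r(\mathbf h),\tag{9}$$

$$r(\mathbf h)=\sum_{i,j}\Big(\tfrac12\mu^2\rho^{2j}(\tau_{ji}-\iota_{ji})h_i^2+Q_{ji}(-\mu\rho^jh_i)\Big).$$

*Step 3: the remainder.* The time $\tau_{ji}$ has conditional mean $I(x'_{ji})$, and $\|\tau_{ji}\|_\nu\le C\nu^3$. By Burkholder's inequality, the sums

$$\sum_j\rho^{2j}\big(\tau_{ji}-I(x'_{ji})\big),\qquad\sum_j\rho^{2j}\big(\iota_{ji}-I(x'_{ji})\big)$$

have $\nu$-norm at most $C\nu^4\sqrt B$. The sum $\sum_j\rho^{3j}(1+\xi_{ji}^2)$ has $\nu$-norm at most $C\nu B$.

Take $\nu=(C_1+4)k$ and apply Markov's inequality to these $3n$ sums. We obtain an event $\mathcal E$ with $P(\mathcal E^c)\le e^{-(C_1+2)k}$ on which, for every $i$, the first two sums are at most $Ck^4\sqrt B$ in modulus and the third is at most $CkB$.

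Recall that $B\ge ck^{11}$. On $\mathcal E$, equations (5) and (7) give

$$K^2\tau_i\le\beta+Ck^5/\sqrt B\le\beta+1,$$

and, for all complex $\mathbf h$ with $\|\mathbf h\|\le2K$,

$$|r(\mathbf h)|\le C\mu^2K^2k^4\sqrt B+C\mu^3K^3kB\le Ck^5/\sqrt B\le1.$$

In particular $\tau_i\le J$ on $\mathcal E$. Integrating out the final Brownian paths and using (9), we get

$$E[1_{\mathcal E}\,\psi\,\Lambda(\mathbf h)]=E[1_{\mathcal E}\,\psi\,e^{r(\mathbf h)}\Phi(\mathbf w,\mathbf h)].$$

By (8) and the Cauchy–Schwarz inequality, the left side is within $e^{-k}$ of $E_{\mathbf h}\psi$.

Let $\pi$ be $1_{\mathcal E}\psi$ times the Taylor polynomial of $e^r$ of degree $D$ at $\mathbf 0$. On $\mathcal E$ we have $|e^{r(\zeta\mathbf h)}|\le3$ for complex $|\zeta|\le2$ and $\|\mathbf h\|\le K$. So the Taylor polynomial is bounded by 6 and has error at most $3\cdot2^{-D}$. Since $E\Phi=1$, the lemma follows. **Q.E.D.**

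The next proof combines Lemma 1 with the hybrid argument of Cheu and Ullman [2] and the orthogonality argument for parities [1].

**Theorem 1 (Impossibility)** *There exist $c>0$ and $k_0$ with the following property. Suppose that $k_0\le k\le d$, $\mu\le k^{-11}$ and $R\le(1-\varepsilon)k$. Then for every model with $n$ weights, every initialization, and all $\lambda$, $\alpha$ and $T$,*

$$2^{-k}\sum_A\mathrm{err}(\mathcal D_A)\ \ge\ \frac12-\frac{T+1}{c}\,2^{-ck/\log_2(n+1)}.\tag{10}$$

*The same holds if $\mathbf g$ is any measurable map with $\|\mathbf g\|\le K$.*

**Proof:** We may assume $n\le2^k$, as (10) is otherwise trivial. Let $P_{A,t}$ be the law of $\tilde{\mathbf x}(T)$ when the first $t$ examples come from $U$ and the rest from $\mathcal D_A$.

To compare $P_{A,t}$ with $P_{A,t+1}$, condition on $\mathbf x(t)$ and $\tilde{\mathbf x}(t)$. Their joint law is the same in both cases and does not depend on $A$. Put $\mathbf h_z=\mathbf g(\tilde{\mathbf x}(t),z)$. For a suitable $|\psi_A|\le1$, twice the conditional total variation distance equals

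$$\Delta_A=E_{z\sim U}\big[\chi_A(z)\,E_{\mathbf h_z}\psi_A\big].$$

Lemma 1 supplies $\mathbf w$ and $\pi_A$.

Let $M=2^{(1-\varepsilon/2)k}$ and $\bar\Phi_{\mathbf w}(z)=\min\{\Phi(\mathbf w,\mathbf h_z),M\}$. Under the measure with density $\Phi(\cdot,\mathbf h_z)$, the variable $\ln\Phi$ has law $N(b/2,b)$, where $b=J\|\mathbf h_z\|^2\le\beta+1$. As $\beta/2\le(1-\varepsilon)k\ln2$, the Gaussian tail bound gives $E[\Phi-\bar\Phi]\le e^{-ck}$. With inner products and norms taken in $L^2(U)$,

$$\Delta_A\le E\big|\langle\chi_A,\ \bar\Phi_{\mathbf w}\,\pi_A(\mathbf h_{\cdot})\rangle\big|+7e^{-ck}+3\cdot2^{-D}.$$

Let $\Pi_{\mathbf w}$ be the orthogonal projection onto the functions $z\mapsto\bar\Phi_{\mathbf w}(z)\pi(\mathbf h_z)$ with $\deg\pi\le D$. The inner product above is at most $6\|\Pi_{\mathbf w}\chi_A\|\,\|\bar\Phi_{\mathbf w}\|$. This bound is random only through $\mathbf w$, whose law does not depend on $A$.

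The $\chi_A$ are orthonormal, so

$$\sum_A\|\Pi_{\mathbf w}\chi_A\|^2\le\operatorname{rank}\Pi_{\mathbf w}\le(n+1)^D.$$

Also $E\|\bar\Phi_{\mathbf w}\|^2\le M$. Hence

$$2^{-k}\sum_A\Delta_A\le6\sqrt{(n+1)^DM2^{-k}}+7e^{-ck}+3\cdot2^{-D}.$$

Take $D=\lfloor\varepsilon k/(4\log_2(n+1))\rfloor$. The first term is then at most $6\cdot2^{-\varepsilon k/8}$. Summing over $t$ bounds the average distance between $P_{A,0}$ and $P_{A,T}$.

Finally, $P_{A,T}$ does not depend on $A$. For uniform $A$, the label of any test input with $(u_1,\dots,u_k)\neq\mathbf 0$ is a fair sign. The average error under $P_{A,T}$ is therefore at least $(1-2^{-k})/2$, and (10) follows. **Q.E.D.**

### 3.3. Above the Threshold

The construction has two parts. First, we show that a network whose weights are all noisy can produce any gradient prescribed by a Boolean circuit. Then we prescribe gradients that write examples into the weights and amplify them until they can be read.

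The division into memory and computation, and the guessing of labels, follow [7, 8]. Replication goes back to [12]. The code is the classical pulse-position code of wideband communication, see [16].

Let $\eta$ be a small power of two. A *controller* for $N$ memory weights is a Boolean circuit. At step $t$ it receives $\mathbf u_t$, fresh fair coins, and the $N$ readings, clamped to $[-1/\eta,1/\eta]$ and rounded down to multiples of $\eta$. It returns a vector $\mathbf v\in\mathbb R^N$ on the same grid, a sign $\hat y$, and a type, either *plain* or *trial*.

The *intended gradient* is $\mathbf v$ on the memory weights and zero on all other weights. The one exception is a trial with $\hat y\ne y_t$, in which it is zero everywhere.

**Lemma 2** *Let $\mu\le1$ and let $\eta$ be sufficiently small. Suppose that $N$, $T$, $K$, $d$, the size of the controller and the moduli of the initial memory weights are at most $1/\eta$, and that $\lambda=0$. There is a network containing these memory weights, with size, initial weights and $1/\gamma$ bounded by $\eta^{-C}$, for which the following holds with probability at least $1-\eta$. At every step $t\le T$, $\nabla_{\mathbf x}F(\tilde{\mathbf x}(t),z_t)$ is within $\eta$ of the intended gradient, and $\operatorname{sign}f=\hat y$ if the step is plain.*

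**Proof:** In this proof, "polynomial" refers to $1/\eta$. The parameters $Y,Z_0,\eta_1,Z,\eta_2,m',\Gamma$ are chosen in this order, each polynomially large or small. The first three are powers of two.

*Step 1: readings.* Each memory weight joins the constant input to its own linear unit, which therefore outputs $\tilde x_i$. We add one spare weight of this kind for each coin.

Because of clipping, the displacement of any weight up to time $T$ has a polynomially bounded second moment, whatever the rest of the network is. Also, each reading has conditional density at most $(2\pi S_A)^{-1/2}$. Outside an event of probability $\eta/2$, the following therefore hold for memory and spare weights at all steps.

- All readings lie in $[-Y,Y]$.
- All readings are at distance at least $1/Z$ from the grid $\eta_1\mathbb Z$.
- For the spare weights, the parities of $\lfloor\tilde x_i/\eta_1\rfloor$ agree with exactly fair coins, independent of the past and of the other randomness of the step.

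The last item is a coupling. It exists because these parities are conditionally independent and have bias at most $C\eta_1$.

*Step 2: a network whose other weights are exact.* Put the inputs and the linear units of Step 1 on level 0, and add four levels.

1. *Comparators* $\mathrm{ReLU}(Z(\tilde x_i-a))$, for all grid points $a\in[-Y,Y]$. Each has value 0 or at least 1.
2. *NOR gates* $\mathrm{ReLU}(1-2q-2q')$, where $q,q'$ are input bits, comparators or earlier gates.
3. *Switches* $\mathrm{ReLU}(\tilde x_i+2Y-4Yq)$, where $q$ is a gate. A switch has value $\tilde x_i+2Y$ if $q=0$, and 0 otherwise.
4. *The output unit*, a linear combination of switches and gates with coefficients $\pm2^j$.

Using one switch for each binary digit and sign, we obtain

$$f=a_0+\sum_{i=1}^Na_i(\tilde x_i+2Y),$$

where the digits of the $a_i$ are computed by the gates.

The gates evaluate the controller. In a plain step they set $f^*=\hat yZ_0$ and $a_i=\hat yv_i/Z_0$. In a trial they set $f^*=-\hat y$ and $a_i=-\hat yv_i/2$. In both cases they set $a_0=f^*-\sum_ia_i(\hat x_i+2Y)$, where $\hat x_i$ is the reading rounded down to $\eta_1\mathbb Z$.

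Thus $|f-f^*|\le\eta_1\sum_{i\ge1}|a_i|$ and $\partial f/\partial\tilde x_i=a_i$. The product $(f^*-y_t)a_i$ equals $v_i(1-y_t\hat y/Z_0)$ in a plain step and $v_i1[\hat y=y_t]$ in a trial. So the gradient on the memory weights is within $\eta/4$ of the intended one.

*Step 3: scaling and perturbation.* Multiply each edge from level $i$ to level $j>i$ by $\Gamma^{j-i}$. Multiply each edge between gates by $\Gamma$, and put $\gamma=\Gamma^{-4}$. After dividing the values on level $j$ by $\Gamma^j$, the only change is stronger inhibition between gates. Hence $f$ is unchanged.

Now perturb each of these edges by a factor in $[1-\eta_2,1+\eta_2]$. For small $\eta_2$, independent of $\Gamma$, every ReLU keeps its state and has nonzero pre-activation. Locally, $f$ is then a sum over active paths.

An active input to a gate turns that gate off, and an active gate turns its switches off. So the only active paths are

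- constant, memory unit, switch, output;
- constant, switch, output;
- constant, gate, output.

There are polynomially many of these, each with a polynomially bounded contribution. Consequently $f$ and $\partial f/\partial\tilde x_i$ change by at most a polynomial times $\eta_2$. Also $|w\,\partial f/\partial w|$ is polynomially bounded for each perturbed edge $w$. None of these bounds depends on $\Gamma$. The gradient on the spare weights is zero.

*Step 4: noisy edges.* Replace each edge of Step 3, of weight $w\neq0$, by $m'$ parallel two-edge paths through linear units. The two initial weights on each path are $\omega=\sqrt{|w|/m'}$ and $\omega\operatorname{sign}w$. Together the paths act exactly as one edge of weight $\tilde w=\sum_j\tilde x_j\tilde x'_j$.

Each of these readings equals its initial weight times $1+b_M$, plus a term of $L^2$-norm at most $Y'$. By Step 1, $Y'$ is a polynomial independent of $m'$ and $\Gamma$. If $\omega\ge Y'$, then

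$$E\Big|\frac{\tilde w}w-1\Big|\le\frac C{\sqrt{m'}}+\frac{CY'}\omega,\qquad E\sum_j(\tilde x_j^2+\tilde x_j'^2)\le C|w|.$$

Choose $m'$ and then $\Gamma$ large. By Markov's inequality, with probability at least $1-\eta/2$, at all steps every $\tilde w/w$ is within $\eta_2$ of 1 and every sum $\sum_j(\tilde x_j^2+\tilde x_j'^2)$ is at most a polynomial times $|w|$. Step 3 then applies.

The squared norm of $\nabla f$ on the $2m'$ new weights is $\sum_j(\tilde x_j^2+\tilde x_j'^2)(\partial f/\partial\tilde w)^2$. This is at most a polynomial divided by $|w|$. For large $\Gamma$, all the new weights together contribute less than $\eta/4$ to $\nabla F$. **Q.E.D.**

A *$k$-bit learner of size $s\ge\max(d,k)$* consists of two Boolean circuits of size at most $s$. The first maps an example $z$ to a summary $\varphi(z)\in\{0,1\}^k$. The second receives the summaries of $s$ examples, a test input and possibly random bits, and predicts a label. With $k=d+1$ this covers every efficient learning algorithm.

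**Theorem 2 (Universality)** *Fix $\alpha$ and let $\lambda=0$. There is a constant $c$ with the following property. Take any $k$-bit learner of size $s$ and any $\delta\in(0,1/2)$, and suppose that*

$$\mu\le(\delta/s)^c,\qquad R\ge(1+\varepsilon)k+c\log_2(s/\delta).$$

*Then there are a network and a time $T$ such that, for every $\mathcal D$, $\mathrm{err}(\mathcal D)$ exceeds the error of the learner by at most $\delta$. The size of the network, its initial weights, $1/\gamma$ and $T$ are bounded by $\mu^{-c}$.*

**Proof:** *Step 1: parameters.* Let $\varepsilon'=\varepsilon/40$. Split a summary into $q=\lceil k/L\rceil$ blocks of $L=\lceil c_1\log_2(s/\delta)\rceil$ bits, where $c_1$ is a large constant. Lower $K$ until

$$\beta=(2\ln2)(1+\varepsilon)qL.$$

On the event constructed below no gradient is clipped, so the run with the original $K$ is identical on that event.

Let $n_0$ be the least power of two above $1000s/\delta$. The memory has $n_0^3$ *slots*. Each slot has one *data cell* for each block and each of its $2^L$ values. One further cell, numbered 0, is the *clock*.

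Let $H$ be the largest power of two with $H^{10}\le B$. By taking $c$ large, we make $H$ as large as needed. We also ensure that $\beta$ and the number of cells are at most $H^{1/10}$. Put

$$m=H^8,\qquad T=\lceil8B\ln H\rceil,\qquad\kappa=\frac{1-\varepsilon'}{\sqrt q},\qquad\theta=(1-2\varepsilon')\kappa .$$

By (5), $\mu K$ is of order $\sqrt\beta H^{-5}$ and $K$ is of order $\sqrt\beta H^5$.

A cell consists of $m$ memory weights, all starting at $x_*$. The value of cell $j$ and its estimate are

$$r_j=\frac{\sum_{i}(x_i-x_*)}{\mu K\sqrt m},\qquad \hat r_j=\frac{\sum_{i}S_*\,\sigma(x_*,\tilde x_i)}{\mu K\sqrt m},$$

where the sums run over the weights of the cell. For the clock, the estimate uses $\tilde x_i-x_*$ in place of $S_*\sigma(x_*,\tilde x_i)$. To *move* a cell by $a$ means to prescribe the gradient $-Ka/\sqrt m$ on each of its weights.

*Step 2: the controller.* At each step, the coins mark the step with probability $n_0/H^7$. They also choose a uniform slot and a uniform guess of the label.

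- If the step is marked and $2\hat r_0<H^7$, it is a trial, and $\hat y$ is the guess. In the chosen slot, the $q$ cells that spell $\varphi(\mathbf u_t,\hat y)$ are each moved by $\kappa$.
- Otherwise the step is plain. The clock is moved by $1/2$, and each data cell is moved by $(\hat r_j-\theta)/B$. To cancel the bias, $-\alpha$ is added to every entry of $\mathbf v$.

In a plain step, the controller also decodes the slots from the cells with $\hat r_j>\theta$. It runs the learner on the first $s$ occupied slots and returns the prediction for $\mathbf u_t$ as $\hat y$. If decoding fails, it returns $+1$.

Apply Lemma 2 with $\eta=H^{-C}$. Here $C$ is large enough that rounding and emulation together alter each gradient by at most $H^{-30}$. These errors are negligible in every estimate below.

*Step 3: the schedule.* By Chebyshev's inequality and a union bound, the following hold except with probability $10/n_0+7n_0/H\le\delta/10$.

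- At most $4n_0$ steps before $2H^7$ are marked, and none is within $3H^6$ of $H^7$.
- The steps in the set $\mathcal T$ of marked steps before $H^7$ choose distinct slots.
- At least $s$ steps in $\mathcal T$ guess the label correctly.

Whether a guess is correct is a fair coin, independent of the example. Thus the examples of the correct steps in $\mathcal T$, ordered by slot, are independent samples from $\mathcal D$. Call a data cell *written* if one of these steps selects it. It remains to show that, with high probability, step $T$ is plain and $\hat r_j(T)>\theta$ exactly for the written cells.

Condition on all coins and examples. Let $G_t=(1+1/B)^{N_t}$, where $N_t$ counts the steps before $t$ outside $\mathcal T$. Then $G_T=(1+o(1))H^8$ as $H\to\infty$.

*Step 4: the noise in a data cell.* For a weight $x_*+\Delta$, equation (3) gives

$$E[S_*\sigma(x_*,\tilde x)]=\Delta+c_*\Delta^2\tag{11}$$

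for a constant $c_*$. The variable $S_*\sigma(x_*,\tilde x)$ is a polynomial of degree at most two in a Gaussian, with variance $S_*$ at $\Delta=0$. So for $|\Delta|\le H^{-1/2}$ and small $|a|$, its centred moment generating function at $a$ is at most $\exp((1+\varepsilon')S_*a^2/2)$.

Let $\zeta_j(t)$ be $\hat r_j(t)$ minus its conditional mean. Let $\omega_j(t)$ be the contribution of $\mathbf b_L(t)$ to $r_j$. By (5),

$$\operatorname{Var}\omega_j(t)=\frac{S_L}{K^2}=\frac1{\beta B},\qquad \frac{S_*}{B^2\mu^2K^2}=\frac1{\beta B}.$$

Consider the martingale

$$M_j(t)=\sum_{t'<t}\frac{1[t'\notin\mathcal T]\,\zeta_j(t')/B+\omega_j(t')}{G_{t'+1}},$$

stopped if some weight of the cell is farther than $H^{-1/2}$ from $x_*$. We have $\sum_tG_{t+1}^{-2}\le B/2+4n_0$. The exponential maximal inequality therefore gives, for $0<a\le1$,

$$P\Big(\max_{t\le T}|M_j(t)|\ge a\kappa\Big)\le2\exp\Big(-\frac{a^2\kappa^2\beta}{2(1+2\varepsilon')}\Big).\tag{12}$$

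The moment generating function of a single weight is used here only at arguments of modulus at most $\beta/(B\mu K\sqrt m)=o(1)$.

Take $a=1-3\varepsilon'$ for unwritten cells and $a=\varepsilon'$ for written cells. The right side of (12) is then at most $2\cdot2^{-(1+\varepsilon/2)L}$ and $2\cdot2^{-\varepsilon'^2L}$ respectively. For large $c_1$, the total failure probability is at most

$$2n_0^3q\big(2^{-\varepsilon L/2}+2^{-\varepsilon'^2L}\big)\le\delta/10 .$$

We also discard the event that one of the following Gaussian variables ever exceeds $\ln H$ standard deviations: the reading noise or accumulated gradient noise of a memory weight, or the same quantities for the clock. Its probability is at most $H^{21}e^{-(\ln H)^2/2}\le\delta/10$.

*Step 5: amplification.* On the remaining event, we prove by induction on $t$ that the trials are exactly the steps in $\mathcal T$, that no gradient is clipped, that no martingale is stopped, and that every data cell satisfies

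$$\frac{r_j(t)-\theta}{G_t}=-\theta+\kappa\,1[j\text{ was written before }t]+M_j(t)+O(H^{-1/3}).\tag{13}$$

Equation (13) holds at $t=0$. Suppose it holds up to time $t$, and that all earlier steps ran as claimed. Then $|r_j(t)|\le5G_t$.

All weights of a cell receive the same instruction, so they differ only by accumulated noise and negligible errors. Hence, for a data cell,

$$|x_i-x_*|\le\frac{\mu K|r_j|}{\sqrt m}+3H^{-5}\ln^2H\le\frac{C\sqrt\beta}H\le H^{-1/2}.$$

So the martingale is not stopped. By (11), the bias of $\hat r_j(t)$ is at most

$$C\Big(\frac{\mu K\,r_j^2}{\sqrt m}+\frac{\sqrt m\,H^{-10}\ln^4H}{\mu K}\Big)\le G_tH^{-1/2}.\tag{14}$$

The clock has value $N_t/2+O(\ln^2H)$. Its estimate is unbiased, with standard deviation at most $C(H^5+tH^{-4})$. Thus $|2\hat r_0-t|\le H^6+tH^{-3}$. By Step 3, step $t$ is a trial exactly when $t\in\mathcal T$.

In a trial, the intended gradient has norm at most $(1-\varepsilon')K$. In a plain step, each data cell has $|\hat r_j|\le CH^9\ln^2H$ and is moved by $O(H^{-1}\ln^2H)$. Cancelling the bias costs $O(H^{4.1})=o(K)$ in norm. The intended gradient then has norm $(1/2+o(1))K$. In neither case is the gradient clipped.

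A plain step therefore gives

$$r_j(t+1)-\theta=\Big(1+\frac1B\Big)(r_j(t)-\theta)+\frac{\zeta_j(t)}B+\omega_j(t)+O\Big(\frac{G_t}{B\sqrt H}\Big).$$

After division by $G_{t+1}$, these error terms sum to $O(H^{-1/2}\ln H)$.

A trial adds $\omega_j(t)$ and an uncancelled bias $-\alpha\sqrt m/K=O(1/H)$. It also adds $\kappa$ if it writes the cell. There are at most $4n_0$ trials, and $G_t=1+O(H^{-3})$ during them. Summing over the steps proves (13) at time $t+1$.

*Step 6: decoding.* Since $H^{-1/3}=o(\kappa)$, equation (13) and Step 4 give

$$r_j(T)-\theta\ge\tfrac12\varepsilon'\kappa G_T\quad\text{for written cells},$$

$$r_j(T)-\theta\le-\tfrac12\varepsilon'\kappa G_T\quad\text{for all other data cells}.$$

This margin dominates both the bias (14) and $H^6$. The variance of $\zeta_j(T)$ is $O(H^{10})$, so all $|\zeta_j(T)|\le H^6$ except with probability $O(1/H)$.

Hence all cells are decoded correctly at step $T$, and $\operatorname{sign}f$ is the prediction of the learner on $s$ independent examples. The failure probabilities add up to less than $\delta$. **Q.E.D.**

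**Corollary 1 (Exact threshold)** *Fix $\alpha$, let $\lambda=0$, and let $\mu=d^{-a}$ for a sufficiently large constant $a$. As $d\to\infty$, the following hold.*

*(i) If $\mu K^2\le(1-\varepsilon)(2\ln2)\,d\sqrt{S_*S_L}$, every model of polynomial size has average error at least $1/2-o(1)$ on the parities of $d$ bits whenever $T\le2^{o(d/\log d)}$.*

*(ii) If $\mu K^2\ge(1+\varepsilon)(2\ln2)\,d\sqrt{S_*S_L}$, a network of polynomial size learns every parity with error $o(1)$ in polynomial time. Any other learner of polynomial size can likewise be emulated with excess error $o(1)$, provided $a$ is large enough for that learner.*

**Proof:** Part (i) is Theorem 1 with $k=d$. For part (ii), apply Theorem 2 with $k=d+1$, $\delta=1/d$ and $\varepsilon/2$ in place of $\varepsilon$. For parities, the learner is Gaussian elimination on $2d$ examples, which fails with probability at most $2^{-d}$. **Q.E.D.**

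## 4. CONCLUSION

For on-line learning with a small constant step size, persistent weight noise and no forgetting, we have found the exact point at which gradient descent passes from failing on parities to being universal. Additive weight noise and gradient noise enter only through the geometric mean of their variances. A known constant bias has no effect on the threshold, and neither has multiplicative noise with $S_M\le1/2$.

Stronger multiplicative noise lowers the threshold by the factor $\sqrt{8S_M}/(1+2S_M)$, because the spread of the readings then reveals enough about the weight to outweigh the added variance. In particular, there are values of $\mu$ and $K$ at which parities can be learned efficiently with $S_M=1$ but not with $S_M=0$.

Theorem 1 covers every architecture and every forgetting factor. Theorem 2 is an existence result: its network is specially designed, its polynomial overhead is large, and only the sign of its output is a useful prediction. Whether the same threshold is attained with a fixed $\lambda>0$, and how it changes when examples are reused, remain open.
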